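# Design-Based Inference for the Entire Spatial Effect Curve under Unknown Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spatial experiment is usually summarized by a curve showing how the effect of an intervention changes with distance. Design-based theory for this curve, the average marginalized effect (AME), treats one fixed distance at a time. We show that the Hajek estimator is root-$N$ consistent and asymptotically Gaussian uniformly over all distances, including those as large as the study region, with no logarithmic loss. Outcomes need not be smooth or stationary, and interference need only decay like $s^{-\beta}$ for some $\beta>1$. We construct a simultaneous confidence band that requires neither homophily in treatment effects nor a known range of interference. We also give lower bounds that apply to every estimator. The root-$N$ rate is unattainable when $\beta=1$. It depends, moreover, on the curvature of the metric: for donut averages, the minimax uniform error is of order $N^{-1/2}$ under Euclidean distance and $(\log N/N)^{1/2}$ under Manhattan distance.

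## 1 Introduction

Suppose that a conservation program is randomly assigned to villages and that forest cover is then measured over the whole landscape. The program may protect nearby forest while pushing logging farther away. To find out, a researcher averages the outcome over a ring around each village, compares treated with untreated villages, and plots the contrast against the radius. The questions of interest concern the whole plot. Is there leakage at any distance? Where does the effect change sign?

Wang, Samii, Chang and Aronow (2020), hereafter WSCA, show that this contrast estimates a causal quantity, the AME. Their main inferential results (their Propositions 3 and 4) concern a fixed distance $d$ and interference of bounded range. The Hajek estimator is then asymptotically normal, and a spatial HAC interval is conservative if treatment effects are homophilous. Their appendix allows interference that decays faster than $s^{-4}$, with HAC bandwidths of order $o(N^{1/6})$. For a range of distances they offer a randomization test of the sharp null, and they list joint inference as a topic for further work.

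The restriction to fixed $d$ is built into their argument. The dependency graph of the ring averages has degree of order $d^2$, so it becomes complete when the rings are large. Once their HAC cutoff exceeds the diameter of the region, the uniform-kernel variance estimate is identically zero.

We remove this restriction for study regions of area $O(N)$. We obtain a Gaussian approximation for the estimated curve in the supremum norm over $d\in[1,\infty)$, and a simultaneous band that is valid for any diverging bandwidth of order $o(N^{1/2})$. The required decay exponent falls from 4 to 1, and we show that it can fall no further. The proof separates the error into two parts. The part caused by interference shrinks as the rings grow. The other part is a sum of independent terms, whose complexity across distances is governed by the curvature of the rings.

Three lines of earlier work are closest to ours. The first is design-based inference for marginalized effects (Sävje, Aronow and Hudgens 2021; Hu, Li and Wager 2022; Pollmann 2020) and for decaying interference (Leung 2022a). In the plane, the limit theorems of Jenish and Prucha (2012) and Leung (2022b) require decay faster than $s^{-2}$. Faridani and Leung (2026) allow any polynomial decay, but they study a different estimand and design, at a fixed ring and with a slower rate. To our knowledge, no earlier result is uniform over all distances.

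The second line concerns variance estimation. It is known that homophily can be avoided for a fixed estimand, for instance by using a positive semidefinite kernel (Gao and Ding 2025; see also Pollmann 2020, Park and Wager 2026, and Yap 2026). We use that idea. Our resampling scheme is the dependent wild bootstrap of Shao (2010) with the kernel of Conley (1999). Kurisu, Kato and Shao (2021) study this bootstrap for approximately stationary mixing fields. Their conditions do not cover averages over growing, overlapping rings.

The third line supplies tools. Our entropy bound adapts the spectral regularization of ergodic averages (Talagrand 1996; Lifshits and Weber 2000). The role of curvature is familiar from the study of circular means (Bourgain 1986; Jones, Seeger and Wright 2008). A decay threshold of half the dimension is known for moments of linear sums (McLeish 1975; Blanchard, Carpentier and Zadorozhnyi 2023). We prove a bilinear inequality at that threshold.

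We first describe the setting, the estimand and the assumptions. We then state the main results and two extensions.

## 2 Setting

There are $N$ intervention nodes at points $x_1,\dots,x_N\in\mathbb R^2$. Polygon nodes are treated in Section 6. Node $i$ receives treatment $Z_i\in\{0,1\}$, and $\mathbf Z=(Z_1,\dots,Z_N)$. Each point $x$ of a region $\mathcal X\subset\mathbb R^2$ has fixed potential outcomes $Y_x(\mathbf z)$, measurable in $x$. We observe $Y_x=Y_x(\mathbf Z)$ and set $Y_x=0$ outside $\mathcal X$. The nodes, the region and the potential outcomes may all change with $N$.

Rings are defined by a fixed norm $\gamma$. We write $|\cdot|$ for the Euclidean length of a vector and for the area of a set. For $d\ge1$, the researcher uses either

$$\text{donuts } R_d=\{x:d-1<\gamma(x)\le d\}\qquad\text{or}\qquad\text{disks } R_d=\{x:\gamma(x)\le d\}.$$

The unit of length is thus the thickness of a donut, or the radius of the smallest disk. Let $k_d=\mathbf 1_{R_d}/|R_d|$ and $A_df(y)=\int k_d(x-y)f(x)\,dx$. For a fixed $c_0\in(0,1]$, the circle average is

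$$\mu_i(d)=\int w_{i,d}(x)Y_x\,dx,\qquad w_{i,d}(x)=\frac{k_d(x-x_i)\mathbf 1_{\mathcal X}(x)}{\max\{A_d\mathbf 1_{\mathcal X}(x_i),\,c_0\}}.$$

This is the circle average of WSCA whenever at least a fraction $c_0$ of the ring lies in $\mathcal X$. For nodes in a square region, Euclidean distance and $c_0=1/4$, that covers every $d$ up to half the side of the square. The floor $c_0$ keeps the definition meaningful at larger distances.

## 3 Defining the effect curve

Following WSCA, let

$$\tau_i(d)=\mathrm E[\mu_i(d)\mid Z_i=1]-\mathrm E[\mu_i(d)\mid Z_i=0],\qquad \mathrm{AME}(d)=\frac1N\sum_i\tau_i(d).$$

Under independent assignment, $\tau_i(d)$ is the effect of treating node $i$ on its ring, averaged over the treatments of the other nodes. Our target is the function $d\mapsto\mathrm{AME}(d)$ on $[1,\infty)$. We also write

$$\bar\mu^z(d)=\frac1N\sum_i\mathrm E[\mu_i(d)\mid Z_i=z],\qquad h_i(d)=\tau_i(d)-\mathrm{AME}(d).$$

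## 4 Inferential assumptions

The constants below do not depend on $N$. Let $\mathcal F_x(s)=\sigma(Z_j:|x_j-x|\le s)$.

**C1 (Bernoulli design).** The $Z_i$ are independent Bernoulli($p$), with $0<p<1$.

**C2 (Bounded outcomes).** $|Y_x(\mathbf z)|\le M$ for all $x$ and $\mathbf z$.

**C3 (Decaying interference).** For some $\beta>1$, all $x$ and all $s\ge1$,

$$\big(\mathrm E\big|Y_x-\mathrm E[Y_x\mid\mathcal F_x(s)]\big|^2\big)^{1/2}\le Ms^{-\beta}.$$

This is near-epoch dependence at the level of outcome points. It holds if treatments have no effect beyond some fixed distance. It also holds if $Y_x=g(\sum_j\theta_{xj}Z_j)$, with $g$ bounded and Lipschitz and $|\theta_{xj}|\le C(1+|x-x_j|)^{-1-\beta}$. Every summable power law for the spillovers is therefore allowed. Our procedures use neither $\beta$ nor $M$.

**C4 (Node spacing).** Every Euclidean disk of radius one contains at most $M$ nodes, and $|\mathcal X|\le MN$.

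Some bound on the area is needed for uniformity. Suppose that the donuts with $d=1,\dots,2^N$ around all nodes are disjoint. Outcomes that ignore treatment can then make $(\mu_i(d))_i$ run through every sign pattern, and one of those patterns matches the assignment.

**C5 (Curvature).** For some $\nu>0$, the Fourier transform of $k_d$ satisfies $|\hat k_d(\omega)|\le M(d|\omega|)^{-\nu}$ for all $d\ge1$ and $\omega\ne0$.

C5 concerns only the shape of the rings. By Lemma A.2, it holds for disks in every norm, and for donuts in the Euclidean norm and in every $\ell_r$ norm with $1<r<\infty$.

For planar nodes, these assumptions contain the fixed-distance setting of WSCA. Take any bounded node-level outcomes $\mu_i$ that satisfy the inequality in C3 at $x=x_i$, with a bounded number of nodes per unit disk. Dilate the plane by a constant and move each node a bounded distance, so that the unit disks around the nodes are disjoint. Let $\mathcal X$ be their union, and put $Y_x=\mu_i$ on the $i$th disk. Then C1–C5 hold for Euclidean disks, and $\mu_i(1)=\mu_i$.

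## 5 Estimation and inference

Proofs are in the appendix. Let $\hat\mu^z(d)$ be the mean of $\mu_i(d)$ over nodes with $Z_i=z$, and zero if there are none. The Hajek estimator is $\hat\tau(d)=\hat\mu^1(d)-\hat\mu^0(d)$. Its linearization is

$$S(d)=\frac1{\sqrt N}\sum_i\xi_i\{\mu_i(d)-\bar\mu^{Z_i}(d)\},\qquad \xi_i=\frac{Z_i-p}{p(1-p)}.$$

Let $G_N$ be the centered Gaussian process with the covariance function of $S$.

**Proposition 1 (Uniform rate and asymptotic distribution).** *Under C1–C5:*

*(i)* $\mathrm E\sup_{d\ge1}|\hat\tau(d)-\mathrm{AME}(d)|\le CN^{-1/2}$.

*(ii) As $N\to\infty$,*

$$\sup_\phi\Big|\mathrm E\,\phi\big(\sqrt N(\hat\tau-\mathrm{AME})\big)-\mathrm E\,\phi(G_N)\Big|\to0,$$

*where $\phi$ ranges over functionals that are bounded by one and 1-Lipschitz for the supremum norm on $[1,\infty)$.*

*Under C1–C4 alone, (i) holds with $C(\log N/N)^{1/2}$ on the right, for $N\ge2$.*

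In particular, the estimator is asymptotically normal along every sequence of distances $d_N$ at which $\mathrm{Var}\,S(d_N)$ stays away from zero.

To form a band, choose a nonrandom set $\mathcal D\subseteq[1,\infty)$, which may depend on $N$, and a bandwidth $b_N$. Let

$$K_{ij}=\prod_{l=1}^2\Big(1-\frac{|x_{il}-x_{jl}|}{b_N}\Big)_+ .$$

This matrix is positive semidefinite, because $b_N^2K_{ij}$ is the inner product of the indicators of two squares. Draw $\mathbf e\sim N(0,K)$ independently of $\mathbf Z$, and set

$$\hat\epsilon_i(d)=\xi_i\{\mu_i(d)-\hat\mu^{Z_i}(d)\},\qquad G^*(d)=\frac1{\sqrt N}\sum_ie_i\hat\epsilon_i(d).$$

For $\alpha\in(0,1)$, let $\hat c$ be the $1-\alpha$ quantile of $\sup_{\mathcal D}|G^*|$ given the data. The band is $\hat\tau(d)\pm\hat c/\sqrt N$. When $\mathcal D$ is a single point, it is a spatial HAC interval. We measure effect heterogeneity by

$$H_N=\mathrm E\sup_{d\in\mathcal D}\Big|\frac1{\sqrt N}\sum_ie_ih_i(d)\Big|.$$

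**Proposition 2 (Simultaneous confidence band).** *Assume C1–C5, $b_N\to\infty$, $b_N=o(\sqrt N)$, and $\liminf_N\sup_{d\in\mathcal D}\mathrm{Var}\,S(d)>0$. Then:*

*(i)* $\liminf_N\Pr\big(|\hat\tau(d)-\mathrm{AME}(d)|\le\hat c/\sqrt N\text{ for all }d\in\mathcal D\big)\ge1-\alpha$.

*(ii) If $H_N\to0$, the coverage probability tends to $1-\alpha$.*

*(iii) $\hat c=O_p(1+H_N)$, and $H_N\le Cb_N\{\log(2d_*)/d_*\}^{1/2}$, where $d_*=\inf\mathcal D$.*

One bandwidth serves all distances, even though large rings overlap far beyond it. The variance needs to be nondegenerate at only one distance. The band is asymptotically exact if $\tau_i(d)$ does not depend on $i$. Under arbitrary heterogeneity its width is $O_p(b_N/\sqrt N)$, and $b_N$ may grow as slowly as desired.

We next ask whether C3 and C5 can be dispensed with. Define the minimax risk

$$\mathcal R_N=\inf_T\ \sup\ \mathrm E\sup_{d\ge1}|T(d)-\mathrm{AME}(d)|.$$

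The estimator $T$ may use the node locations, the region, $\mathbf Z$ and the entire observed outcome field. The outer supremum is over experiments that satisfy C1, C2, C4 and the inequality in C3 with a given $\beta>0$. We take $M$ sufficiently large in terms of $\gamma$ and $\beta$.

**Proposition 3 (Minimax rates).** *As $N\to\infty$:*

*(i) If $\beta>1$ and C5 holds, then $\mathcal R_N\asymp N^{-1/2}$.*

*(ii) If $\beta>1$, the rings are donuts, and $\{x:\gamma(x)=1\}$ contains a line segment, then $\mathcal R_N\asymp(\log N/N)^{1/2}$.*

*(iii) If $\beta\le1$, then $\mathcal R_N\ge c(\log N/N)^{1/2}$ for every norm. This holds even if the error is measured only at $d=1$.*

The Hajek estimator attains the rates in (i) and (ii), and the lower bounds use nodes on a square grid. Part (ii) covers Manhattan distance and square donuts. The reason for the difference is that a flat side of a ring can line up with a stripe in the outcome field. Each new radius then meets a new stripe, and chance imbalances at different radii behave like independent noise. A curved ring crosses the stripes and averages them out.

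## 6 Extensions

### 6.1 Polygon interventions

Let node $i$ be a closed polygon $P_i$ that contains $x_i$ and has diameter at most $M$ and at most $M$ edges. Define its donuts or disks through the Euclidean distance $d_i(x)$ from $x$ to $P_i$. In the definition of $w_{i,d}$, replace $k_d(\cdot-x_i)$ throughout by the normalized indicator $k_{i,d}$ of this ring.

**Proposition 4 (Polygon nodes).** *With these definitions, Propositions 1 and 2 hold with C1–C4 in place of C1–C5.*

### 6.2 Standard errors at large distances

Large rings overlap heavily, yet they need no spatial correction.

**Proposition 5 (Robust standard errors).** *Assume C1–C5, $d_N\to\infty$ and $\liminf_N\mathrm{Var}\,S(d_N)>0$. Then*

$$\frac{\hat\tau(d_N)-\mathrm{AME}(d_N)}{\{N^{-2}\sum_i\hat\epsilon_i(d_N)^2\}^{1/2}}\xrightarrow{d}N(0,1).$$

## 7 Conclusion

With curved rings, the whole AME curve can be estimated at the same rate as a single point on it. This holds for every decay exponent above one and for no smaller exponent. The band of Proposition 2 lets a researcher inspect the curve before deciding which distances to report.

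Some questions remain. We have not determined the rate for strictly convex norms that violate C5, or for least-cost distances. We have not shown that the width of the band is optimal under strong heterogeneity. Our coverage results are asymptotic, and we have not studied the choice of bandwidth in small samples.

## Appendix A: Analytical Results

Constants $C$ and $c$ are positive and depend only on $p,M,\beta,\nu,c_0,\gamma$. We write $\|X\|_q=(\mathrm E|X|^q)^{1/q}$ and $\|u\|_N^2=N^{-1}\sum_iu_i^2$. For a pseudometric $\rho$, let $\mathcal N(\varepsilon,\rho)$ be the covering number of $[1,\infty)$. All processes and pseudometrics below are continuous in $d$, so suprema may be taken over countable sets.

We use five standard results.

**(T1)** (Burkholder 1973, with Minkowski's inequality.) For martingale differences $D_k$ and $q\ge2$, $\|\sum D_k\|_q^2\le C_q\sum\|D_k\|_q^2$.

**(T2)** (van der Vaart and Wellner 1996, Theorem 2.2.4 and Corollary 2.2.8.) If $\|X(d)-X(d')\|_q\le\rho(d,d')$, then for all $\delta,\eta>0$,

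$$\mathrm E\sup_{\rho(d,d')<\delta}|X(d)-X(d')|\le C_q\int_0^\eta\mathcal N(\varepsilon/2,\rho)^{1/q}d\varepsilon+C_q\,\delta\,\mathcal N(\eta/2,\rho)^{2/q}.$$

If the increments are sub-Gaussian with respect to $\rho$, the left side is at most $C\int_0^\delta\{\log\mathcal N(\varepsilon/2,\rho)\}^{1/2}d\varepsilon$.

**(T3)** (Ross 2011, Theorem 3.6.) Take a sum of $N$ uniformly bounded centered variables with a dependency graph of bounded degree, divided by $\sqrt N$. If its variance tends to $\sigma^2\ge0$, it converges in law to $N(0,\sigma^2)$.

**(T4)** Let $X$ be a centered Gaussian vector and $B$ a closed symmetric convex set. Then:

- $\Pr(X\in B)$ does not increase when the covariance increases in the semidefinite order (Anderson 1955).
- $\Pr(X\in B,\ |v'X|\le t)\ge\Pr(X\in B)\Pr(|v'X|\le t)$ for every $v$ and $t$ (Khatri 1967).
- $t\mapsto\Pr(X\in tB)$ is log-concave on $(0,\infty)$ (Prékopa 1973).

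**(T5)** (Van der Corput; Stein 1993, Chapter VIII.) If $\phi'$ is monotone and $|\phi'|\ge\lambda$ on an interval, then $|\int e^{\mathrm i\phi}\psi|\le C\lambda^{-1}(\sup|\psi|+\mathrm{TV}(\psi))$, where TV is total variation. If instead $|\phi''|\ge\lambda$, the same bound holds with $\lambda^{-1/2}$.

Put $\tilde Y_x=Y_x-\mathrm EY_x$, $m_i=\mathrm E\mu_i$, $\tilde\mu_i=\mu_i-m_i$ and $a_i=m_i-(1-p)\bar\mu^1-p\bar\mu^0$. Then $\tau_i=\mathrm E[\xi_i\tilde\mu_i]$. Checking the two values of $Z_i$ gives

$$\xi_i(\mu_i-\bar\mu^{Z_i})=U_i+h_i,\qquad U_i:=\xi_ia_i+(\xi_i\tilde\mu_i-\tau_i).\tag{1}$$

The $U_i$ are centered. Since $\sum_ih_i=0$, we have $S=N^{-1/2}\sum_iU_i$. The two parts of $U_i$ are controlled by

$$\rho_1(d,d')=\max_i\|w_{i,d}-w_{i,d'}\|_{L^2},\qquad\rho_2(d,d')=\|a(d)-a(d')\|_N.$$

### A.1 Results on the rings

**Lemma A.1.** *Under C4, for $1\le d\le d'$ and $y\in\mathbb R^2$, we have $\|k_d(\cdot-y)-k_d\|_{L^1}\le C|y|$ and*

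$$0\le w_{i,d}\le C/d,\quad\|w_{i,d}\|_{L^1}\le1,\quad\|w_{i,d}-w_{i,d'}\|_{L^1}\le C(d'-d),\quad\sum_iw_{i,d}\le C.\tag{2}$$

*Consequently $\|w_{i,d}\|_{L^2}\le Cd^{-1/2}$, and $\mathcal N(\varepsilon,\rho_1)\le C\varepsilon^{-2}\log(2/\varepsilon)$ for $\varepsilon\le1$.*

*Proof.* We have $|R_d|\ge cd$. For bounded $t$, the points within distance $t$ of the boundary of $R_d$ have area at most $Cdt$. This gives the translation bound and $\|k_d-k_{d'}\|_{L^1}\le C(d'-d)$. The denominator of $w_{i,d}$ is therefore $C$-Lipschitz in $d$, and it is at least $c_0$. The first three bounds in (2) follow. A translate of $R_d$ can be covered by $C|R_d|$ unit disks, which gives the fourth.

By (2), $\rho_1(d,d')^2\le C\min(1,d'-d)/d$. One ball of radius $\varepsilon$ thus covers $[C\varepsilon^{-2},\infty)$. A geometric grid with ratio $1+c\varepsilon^2$ covers the rest. ∎

A uniform point of $R_d$ can be written $r_d\Theta$. Here $\Theta$ has the cone measure $\sigma$ on $\{\gamma=1\}$. For an independent $V$, uniform on $(0,1)$, we have $r_d=d\sqrt V$ for disks and $r_d=\{(1-V)(d-1)^2+Vd^2\}^{1/2}$ for donuts. In both cases $r_d$ is 1-Lipschitz in $d$, so

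$$|\hat k_d(\omega)-\hat k_{d'}(\omega)|\le C|\omega||d-d'|.\tag{3}$$

**Lemma A.2.** *C5 holds, for a suitable $M$, for disks in every norm. It holds for donuts if $\{\gamma=1\}$ is $C^1$ and there is $\kappa>0$ such that every arc along which the tangent turns by at most $\eta$ has length at most $C\eta^\kappa$.*

For $\ell_r$ with $1<r<\infty$, one may take $\kappa=\min\{1,1/(r-1)\}$.

*Proof.* For disks, $\hat k_d(\omega)=\hat k_1(d\omega)$. With $y=\pi\omega/|\omega|^2$, we have $2|\hat k_1(\omega)|\le\|k_1(\cdot-y)-k_1\|_{L^1}\le C/|\omega|$.

For donuts, the density of $\sigma$ with respect to arc length is proportional to the inner product of position and outer normal. By convexity it has bounded variation. Let $|\omega|\ge1$ and $\eta=|\omega|^{-1/2}$. Remove the two arcs on which the tangent is within angle $\eta$ of being orthogonal to $\omega$. They have measure at most $C\eta^\kappa$.

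The remainder splits into at most four arcs, on each of which the derivative of $\omega\cdot x$ is monotone and has absolute value at least $c\eta|\omega|$. By (T5), $|\hat\sigma(\omega)|\le C|\omega|^{-\nu}$ with $\nu=\min(\kappa,1)/2$. Finally, $\hat k_d(\omega)=\mathrm E\hat\sigma(r_d\omega)$ and $r_d\ge d\sqrt V$. ∎

The next lemma is the only place where curvature is used.

**Lemma A.3.** *Under C2 and C4, $\mathcal N(\varepsilon,\rho_2)\le CN\varepsilon^{-3}$ for $\varepsilon\le1$. If C5 also holds, then $\mathcal N(\varepsilon,\rho_2)\le C\varepsilon^{-C}$.*

*Proof.* The vectors $a(d)$ and $m(d)$ differ by a bounded multiple of $(1,\dots,1)$. This costs a factor $C/\varepsilon$ in the covering number. By (2), $m_i(d)$ is $C$-Lipschitz and $|m_i(d)|\le CN/d$. The first claim follows.

For the second claim, $m_i(d)$ is a $C$-Lipschitz function of the pair $(A_d(\mathrm EY)(x_i),A_d\mathbf 1_{\mathcal X}(x_i))$. It therefore suffices to cover the curve $d\mapsto(A_df(x_i))_i$ for a function $f$ with $|f|\le C\mathbf 1_{\mathcal X}$. By C4, $\|f\|_{L^2}^2\le CN$.

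We first record a sampling inequality. If $F$ is $C$-Lipschitz and $0<\eta\le1$, then

$$\|F\|_{L^2}^2\le CN\eta\quad\Longrightarrow\quad\|(F(x_i))_i\|_N\le C\eta^{1/4}.\tag{4}$$

Indeed, for $t\le1$ we have $F(x_i)^2\le Ct^2+Ct^{-2}\int_{|y-x_i|\le t}F(y)^2dy$. By C4, each point lies in at most $M$ of these disks. Average over $i$ and take $t=\eta^{1/4}$.

Now let $T=\eta^{-1/\nu}$ and $g(t)=\min(t,T)$. For $d\le d'$,

$$|\hat k_d(\omega)-\hat k_{d'}(\omega)|\le C\{g(d'|\omega|)-g(d|\omega|)\}+C\eta.$$

This follows from (3) if $d'|\omega|\le T$, and from C5 if $d|\omega|\ge T$. In the remaining case, pass through the radius $T/|\omega|$ and use both.

Define $\Psi(d)=N^{-1}\int g(d|\omega|)|\hat f(\omega)|^2d\omega$. This function is nondecreasing and takes values in $[0,CT]$. Since $|\hat k_d-\hat k_{d'}|\le2$, Plancherel's theorem gives

$$\|A_df-A_{d'}f\|_{L^2}^2\le CN\{\Psi(d')-\Psi(d)+\eta\}.$$

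Partition $[1,\infty)$ into at most $CT/\eta$ intervals on each of which $\Psi$ varies by at most $\eta$. By Lemma A.1, $A_df$ is $C$-Lipschitz in space. Hence (4) shows that the image of each interval has diameter at most $C\eta^{1/4}$. Take $\eta=c\varepsilon^4$. ∎

### A.2 A moment inequality

Let $\tilde Y^r_x=\mathrm E[\tilde Y_x\mid\mathcal F_x(r)]$. For bounded nonrandom functions $f_1,\dots,f_N\in L^2$ and a random field $V$, put

$$T(V)=\sum_i\xi_i\int f_i(x)V_x\,dx,\qquad T^\circ(V)=T(V)-\mathrm ET(V),\qquad\|\mathbf f\|^2=\sum_i\|f_i\|_{L^2}^2.$$

The supports of the $f_i$ are unrestricted, which is what allows rings of any size.

**Lemma A.4.** *Under C1–C4 there are $q>2$ and $\theta\in(0,1/2)$ such that, for all $r\ge1$,*

$$\|T^\circ(\tilde Y)\|_q\le C\|\mathbf f\|,\qquad\|T^\circ(\tilde Y-\tilde Y^r)\|_q\le Cr^{-\theta}\|\mathbf f\|,\qquad\Big\|\int f_1(x)\tilde Y_x\,dx\Big\|_q\le C\|f_1\|_{L^2}.$$

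*Proof.* We may assume $\beta\le2$. Let $q'=1+\beta$ and $\theta=(\beta-1)/(\beta+1)$, and fix $q\in(2,q')$. Interpolating between C2 and C3 gives

$$\|\tilde Y_x-\tilde Y_x^s\|_{q'}\le Cs^{-2\beta/q'}=Cs^{-1-\theta}.\tag{5}$$

Suppose that $V$ is bounded and vanishes off $\mathcal X$. Suppose also that each $V_x$ is centered and $\mathcal F_x(s)$-measurable, with $\|V_x\|_{q'}\le v$. We claim that

$$\|T^\circ(V)\|_q\le Csv\|\mathbf f\|,\qquad\Big\|\int f_1(x)V_x\,dx\Big\|_q\le Csv\|f_1\|_{L^2}.\tag{6}$$

Tile the plane by half-open squares $B$ of side $s$, and let $B^+$ be the concentric square of side $3s$. The tiles fall into nine classes, in each of which the $B^+$ partition the plane. It suffices to prove (6) with the integrals restricted to one class $B_1,B_2,\dots$.

Let $\zeta_j$ collect the treatments of the nodes in $B_j^+$. The $\zeta_j$ are independent, and $V_x$ is a function of $\zeta_j$ when $x\in B_j$. The restricted sum equals $\sum_{j,k}T_{jk}$, where

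$$T_{jk}=\int_{B_j}V_xW_{x,k}\,dx,\qquad W_{x,k}=\sum_{i:x_i\in B_k^+}\xi_if_i(x).$$

Only finitely many terms are nonzero. Define $q''$ by $1/q=1/q'+1/q''$. Apply Minkowski's and Hölder's inequalities, then (T1) to $\|W_{x,k}\|_{q''}$, and then Cauchy–Schwarz on $B_j$. This gives

$$\|T_{jk}\|_q\le Cv\int_{B_j}\Big(\sum_{x_i\in B_k^+}f_i(x)^2\Big)^{1/2}dx\le Csv\Big(\sum_{x_i\in B_k^+}\int_{B_j}f_i^2\Big)^{1/2}.$$

Thus $\sum_{j,k}\|T_{jk}\|_q^2\le Cs^2v^2\|\mathbf f\|^2$.

The variables $T_{jj}-\mathrm ET_{jj}$ are independent, so (T1) bounds their sum. For $j\ne k$, $T_{jk}$ is a function of $(\zeta_j,\zeta_k)$ with conditional mean zero given either argument. Hence the sums $D_k=\sum_{j<k}(T_{jk}+T_{kj})$ are martingale differences in $k$. The terms of $D_k$ are in turn martingale differences in $j$ for the filtration $\sigma(\zeta_k,\zeta_1,\dots,\zeta_j)$. Two applications of (T1) give $\|\sum_kD_k\|_q^2\le C\sum_{j\ne k}\|T_{jk}\|_q^2$. This proves the first part of (6).

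For the second part, the variables $\int_{B_j}f_1V$ are independent and centered. Their $q$-norms are at most $sv\|f_1\mathbf 1_{B_j}\|_{L^2}$, so (T1) applies again.

Finally, write

$$\tilde Y-\tilde Y^r=\sum_{k\ge1}\big(\tilde Y^{2^kr}-\tilde Y^{2^{k-1}r}\big).$$

The partial sums are bounded and $|\mathcal X|<\infty$, so we may integrate term by term. By (5), the $k$th term satisfies the conditions for (6) with $s=2^kr$ and $v=Cs^{-1-\theta}$. Summing over $k$ gives the factor $Cr^{-\theta}$. The two remaining claims follow on taking $r=1$ and applying (6) to $\tilde Y^1$ with $s=1$. ∎

We will also need a local approximation to $U_i$. For an integer $r\ge1$, let

$$U_i^r(d)=\xi_ia_i(d)+\mathbf 1\{d\le r\}\Big(\xi_i\int w_{i,d}\tilde Y^r-\mathrm E\Big[\xi_i\int w_{i,d}\tilde Y^r\Big]\Big).$$

This variable is centered and bounded by $C$. **Whatever the value of $d$**, it depends only on treatments within distance $Cr$ of $x_i$. For fixed $r$, the $U_i^r$ therefore have a dependency graph of bounded degree.

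Apply Lemma A.4 with $f_i=t_iw_{i,d}$, using $\|w_{i,d}\|_{L^2}\le Cr^{-1/2}$ when $d>r$. For all $d\ge1$ and $t\in\mathbb R^N$, we obtain

$$\Big\|\sum_it_iU_i(d)\Big\|_2\le C|t|,\qquad\Big\|\sum_it_i\{U_i(d)-U_i^r(d)\}\Big\|_2\le Cr^{-\theta}|t|.\tag{7}$$

### A.3 Proof of Proposition 1

Let $\rho=\rho_1+\rho_2$. Under C1–C5, Lemmas A.1 and A.3 give $\mathcal N(\varepsilon,\rho)\le C\varepsilon^{-C}$. Call a sequence of processes $X_N$ *tight* if

$$\sup_N\mathrm E\sup_d|X_N(d)|<\infty\quad\text{and}\quad\lim_{\delta\to0}\sup_N\mathrm E\sup_{\rho(d,d')<\delta}|X_N(d)-X_N(d')|=0.$$

Write $S^e=N^{-1/2}\sum_ie_iU_i$, with the multipliers of Section 5.

**Lemma A.5.** *Under C1–C5, the processes $S$, $S^e$ and $G_N$ are tight. Under C1–C4, $\mathrm E\sup_d|S(d)|\le C\sqrt{\log N}$.*

*Proof.* We treat $S$ as the case $e_i\equiv1$. Write $S^e=L+Q$, where $L=N^{-1/2}\sum_ie_i\xi_ia_i$.

Condition on $\mathbf e$ and apply Lemma A.4 with $f_i=e_i(w_{i,d}-w_{i,d'})$. This gives

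$$\|Q(d)-Q(d')\|_q\le C\rho_1(d,d')\,\big\|\,\|\mathbf e\|_N\big\|_q\le C\rho_1(d,d').$$

Since $q>2$, Lemma A.1 bounds $\mathcal N(\varepsilon,\rho_1)^{1/q}$ by a function that is integrable at zero. Also $\|Q(1)\|_q\le C$. By (T2), $Q$ is tight. This step does not use C5.

For every $u\ge2$, (T1) and Minkowski's inequality give $\|L(d)-L(d')\|_u\le C_u\rho_2(d,d')$. Take $u$ larger than the exponent in Lemma A.3. Then (T2) shows that $L$ is tight.

The increments of $G_N$ have standard deviation at most $C\rho$, so $G_N$ is tight by the sub-Gaussian part of (T2).

When $e_i\equiv1$, Hoeffding's inequality shows that $L$ is sub-Gaussian with respect to $C\rho_2$. The first bound in Lemma A.3 then gives the last claim. ∎

*Part (i).* Let $N_1=\sum_iZ_i$ and $\Delta^z=\hat\mu^z-\bar\mu^z$. By the definition of $S$,

$$\sqrt N(\hat\tau-\mathrm{AME})=S-\frac{N_1-Np}{\sqrt N}\Big(\frac{\Delta^1}p+\frac{\Delta^0}{1-p}\Big).\tag{8}$$

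Since $|\Delta^z|\le2M$, Lemma A.5 gives part (i) and its version without C5.

*Part (ii).* We first show that

$$\sup_d\big(|\Delta^1(d)|+|\Delta^0(d)|\big)=o_p(1).\tag{9}$$

The difference $\Delta^1-\Delta^0$ is uniformly $o_p(1)$ by part (i). With $\bar w_d=N^{-1}\sum_iw_{i,d}$, we also have

$$\frac{N_1}N\Delta^1(d)+\Big(1-\frac{N_1}N\Big)\Delta^0(d)=\int\bar w_d\tilde Y-\Big(\frac{N_1}N-p\Big)\mathrm{AME}(d).$$

By (2), $\|\bar w_d\|_{L^2}^2\le C/N$. Lemma A.4 shows that the integral has $q$-norm at most $CN^{-1/2}$, and that its increments have $q$-norm at most $C\rho_1$. By (T2) and a finite net, it is uniformly $o_p(1)$. This proves (9). By (8), it remains to compare $S$ with $G_N$.

By tightness, both processes are approximated in expected supremum norm, as closely as we wish, by their values on a $\rho$-net $d_1,\dots,d_J$. The points may depend on $N$, but $J$ does not.

Given any subsequence, pass to a further one along which the covariance matrix of $(S(d_j))_j$ converges to some $\Sigma$. By a diagonal argument, we may also assume that the covariance matrix of $(N^{-1/2}\sum_iU_i^r(d_j))_j$ converges to some $\Sigma^r$ for every integer $r$. By (T3) and the Cramér–Wold device, the latter vector converges in law to $N(0,\Sigma^r)$.

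By (7), the two vectors differ by $O(r^{-\theta})$ in $L^2$, uniformly in $N$. Hence $\Sigma^r\to\Sigma$, and $(S(d_j))_j$ converges in law to $N(0,\Sigma)$. So does $(G_N(d_j))_j$. The bounded Lipschitz distance between these two vectors therefore tends to zero along the full sequence. Refining the net completes the proof. ∎

### A.4 Proof of Proposition 2

For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=N^{-1}u'Kv$. This is a semi-inner product. By C4, the row sums of $K$ are at most $Cb_N^2$, and hence so is its operator norm.

**Lemma A.6.** *Under the assumptions of Proposition 2,*

$$\sup_{d,d'}\mathrm E\big|\langle U(d),U(d')\rangle-\mathrm{Cov}(S(d),S(d'))\big|\to0.$$

*Proof.* We have $\langle u,u\rangle=\mathrm E_{\mathbf e}(N^{-1/2}\sum_ie_iu_i)^2$. Applying (7) with $t=\mathbf e$ gives, at every $d$,

$$\mathrm E\langle U,U\rangle\le C,\qquad\mathrm E\langle U-U^r,U-U^r\rangle\le Cr^{-2\theta}.$$

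By Cauchy–Schwarz, replacing $U$ by $U^r$ changes both terms in the lemma by at most $Cr^{-\theta}$ in $L^1$. It therefore suffices to treat $U^r$ for fixed $r$.

Only $O_r(N)$ of the covariances between $U_i^r(d)$ and $U_j^r(d')$ are nonzero, and for those pairs $|1-K_{ij}|\le Cr/b_N$. The bias is thus $O_r(1/b_N)$. The variance is

$$N^{-2}\sum_{i,j,k,l}K_{ij}K_{kl}\,\mathrm{Cov}\big(U_i^r(d)U_j^r(d'),\,U_k^r(d)U_l^r(d')\big).$$

Call two indices linked if they are equal or adjacent in the dependency graph. A term vanishes if one of its four indices is linked to none of the others. It also vanishes if no link joins $\{i,j\}$ to $\{k,l\}$. Two kinds of term remain:

- The four indices are connected. There are $O_r(N)$ such terms.
- The indices $k,l$ are linked to $i,j$ in some order. There are $O_r(Nb_N^2)$ such terms with $K_{ij}\ne0$.

The variance is therefore $O_r(b_N^2/N)$. Let $N\to\infty$ and then $r\to\infty$. ∎

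**Lemma A.7.** *Under the assumptions of Proposition 2, the functions $F_N(t)=\Pr(\sup_{\mathcal D}|G_N|\le t)$, for large $N$, are uniformly equicontinuous.*

*Proof.* Nondegeneracy gives $F_N(t)\le t/\sigma_0$ for some $\sigma_0>0$ and all $t\ge0$.

Fix $t>0$. By tightness, there is a net in $\mathcal D$ of bounded size such that, with probability at least $1/2$, moving each $d$ to its nearest net point changes $G_N$ by at most $t/2$. Since $\mathbf Z$ takes finitely many values, $G_N$ is a linear image of a finite Gaussian vector, and this event is symmetric and convex. Applying Khatri's inequality once for each net point gives $F_N(t)\ge c(t)>0$, uniformly in $N$.

By log-concavity, for $s\ge2t$ and $\eta>0$,

$$F_N(s+\eta)-F_N(s)\le\log F_N(s+\eta)-\log F_N(s)\le\eta\,|\log c(t)|/t.$$

For $s<2t$, the increment is at most $(2t+\eta)/\sigma_0$. Choose $t$ small and then $\eta$ small. ∎

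Let $H^e=N^{-1/2}\sum_ie_ih_i$. From (1),

$$\hat\epsilon_i=U_i+h_i-(\hat\tau-\mathrm{AME})-\xi_i\{(1-p)\Delta^1+p\Delta^0\}.\tag{10}$$

Second moments show that $N^{-1/2}\sum_ie_i=O_p(b_N)$ and $N^{-1/2}\sum_ie_i\xi_i=O_p(1)$. Proposition 1(i), (9) and $b_N=o(\sqrt N)$ then give

$$\sup_d|G^*(d)-S^e(d)-H^e(d)|=o_p(1).\tag{11}$$

*Part (i).* Fix $\eta>0$. By tightness, choose $d_1,\dots,d_J\in\mathcal D$, with $J$ independent of $N$, such that

$$\Pr\Big(\sup_{\mathcal D}|G_N|>\max_j|G_N(d_j)|+\eta\Big)\le\eta.$$

Let $\Sigma_N$ be the covariance matrix of $(G_N(d_j))_j$. Given $\mathbf Z$, the vector $X=(S^e(d_j)+H^e(d_j))_j$ is centered Gaussian. Its covariance $\Gamma_N$ is the Gram matrix of the vectors $U(d_j)+h(d_j)$ under $\langle\cdot,\cdot\rangle$.

Choose nonrandom vectors $g_1,\dots,g_{J'}$, with $J'\le J$, that are orthonormal under $\langle\cdot,\cdot\rangle$ and span the $h(d_j)$ modulo the kernel of $K$. By (7),

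$$\mathrm E\langle U(d_j),g_l\rangle^2\le CN^{-2}|Kg_l|^2\le CN^{-2}b_N^2\,g_l'Kg_l=Cb_N^2/N\to0.$$

For $u=\sum_jt_jU(d_j)$ and $v=\sum_jt_jh(d_j)$, projecting off the span of the $g_l$ gives

$$\langle u+v,u+v\rangle\ge\langle u,u\rangle-\sum_l\langle u,g_l\rangle^2.$$

Together with Lemma A.6, this shows that $\Gamma_N+\lambda_NI\succeq\Sigma_N$ for some nonnegative function $\lambda_N=o_p(1)$ of $\mathbf Z$. The size of the $h(d_j)$ plays no role.

Add independent $N(0,\lambda_NI)$ noise to $X$ and apply Anderson's inequality. Let $F^*$ be the conditional distribution function of $\sup_{\mathcal D}|G^*|$. Using (11), we get, uniformly in $t$,

$$F^*(t)\le\Pr\big(\max_j|G_N(d_j)|\le t+\eta\big)+o_p(1)\le F_N(t+2\eta)+\eta+o_p(1).$$

Since $\eta$ is arbitrary, Lemma A.7 gives $\sup_t(F^*(t)-F_N(t))_+=o_p(1)$. Hence $F_N(\hat c)\ge1-\alpha-o_p(1)$.

Let $T_N=\sqrt N\sup_{\mathcal D}|\hat\tau-\mathrm{AME}|$. By Proposition 1(ii) and Lemma A.7, $F_N(T_N)$ converges in law to a uniform variable. Therefore

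$$\Pr(T_N>\hat c)\le\Pr\{F_N(T_N)\ge F_N(\hat c)\}\le\alpha+o(1).$$

*Part (ii).* If $H_N\to0$, then (11) gives $G^*=S^e+o_p(1)$ uniformly on $\mathcal D$. Both $S^e$ and $G_N$ are tight. On any net of bounded size, $S^e$ is conditionally Gaussian with covariance $\Sigma_N+o_p(1)$, by Lemma A.6. The comparison in part (i) can therefore be made in both directions, and $\sup_t|F^*(t)-F_N(t)|=o_p(1)$. It follows that $F_N(\hat c)\to1-\alpha$ in probability, which gives the claim.

*Part (iii).* By (11) and Lemma A.5, $\sup_{\mathcal D}|G^*|=O_p(1+H_N)$. The same holds for $\hat c$, because $\Pr(\hat c>t)\le\alpha^{-1}\Pr(\sup_{\mathcal D}|G^*|>t)$.

Since $\tau_i=\mathrm E[\xi_i\tilde\mu_i]$, the last inequality of Lemma A.4 gives $|h_i(d)|\le Cd^{-1/2}$ and $|h_i(d)-h_i(d')|\le C\rho_1(d,d')$. On $\mathcal D$, the Gaussian process $H^e/b_N$ thus has standard deviation at most $Cd_*^{-1/2}$, and its increments have standard deviation at most $C\rho_1$. The $\rho_1$-diameter of $\mathcal D$ is at most $Cd_*^{-1/2}$. The bound on $H_N$ follows from (T2) and Lemma A.1. ∎

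### A.5 Proof of Proposition 3

The upper bounds follow from Proposition 1. For the lower bounds, let $n=2^J$ satisfy $N/4<n^2\le N$. Place $n^2$ nodes on a square grid, and let $\mathcal X$ be the union of the grid squares centered on them. The other nodes are placed far apart and affect no outcome, so their $\tau_i$ vanish.

We draw the potential outcomes at random, independently of $\mathbf Z$, in such a way that every draw satisfies the assumptions. The maximal risk is at least the average risk.

**Parts (i) and (iii).** Choose the grid spacing $\ell\ge2$ so that $R_1\subset(-\ell/2,\ell/2)^2$. For each level $k=1,\dots,J$, divide the grid into blocks $B$ of $2^k\times2^k$ nodes. Write $k(B)$ for the level of $B$, and call its lower-left node $o(B)$ a hub. Exactly a quarter of the nodes in each block are hubs.

Draw independent uniform signs $\varsigma_B(0)$ and $\varsigma_B(1)$ for all blocks. Set $Y_x=0$ on the squares of the hubs. On the square of any other node $i$, set

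$$Y_x(\mathbf z)=z_i\sum_{B\ni i}2^{-k(B)}\varsigma_B(z_{o(B)}).$$

The terms with $2^{k+1}\ell\le s$ are $\mathcal F_x(s)$-measurable. The others total at most $4\ell/s$ in absolute value. So the inequality in C3 holds for every $\beta\le1$. Moreover,

$$\mathrm{AME}(1)=\frac3{4N}\sum_B2^{k(B)}\{p\,\varsigma_B(1)+(1-p)\,\varsigma_B(0)\}.$$

The data are determined by $\mathbf Z$ and the signs $\varsigma_B(Z_{o(B)})$. Given these, the signs $\varsigma_B(1-Z_{o(B)})$ remain independent and uniform. Their coefficients in $\mathrm{AME}(1)$ have sum of squares at least

$$\frac c{N^2}\sum_{k=1}^J\frac{n^2}{4^k}\,4^k\ge\frac{cJ}N.$$

By symmetry and Khintchine's inequality, every estimator has expected absolute error at least $c\sqrt{J/N}$. This proves (iii).

If only level $k=1$ is used, interference has bounded range, so C3 holds for the given $\beta$. The same argument gives the lower bound $cN^{-1/2}$, which proves (i).

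**Part (ii).** Rotate the plane so that $\{\gamma=1\}$ contains $\{\lambda\}\times[y_0,y_1]$, with $\lambda>0$ and $y_0<y_1$. Use a grid with unit spacing. Let $D\asymp N^{1/(2\beta+2)}$ be a power of two. Let $\ell=AD$, where $A\ge8\max(1,|y_0|/\lambda,|y_1|/\lambda)$ is a fixed power of two.

For large $N$, divide $\mathcal X$ into $m=n^2/\ell$ strips $I$ of width 1 and height $\ell$. Write $I\pm k$ for the strip $k$ columns to the right or left. Define

$$s_I(\mathbf z)=\mathbf 1\Big\{\sum_{x_i\in I}z_i>\lfloor\ell p\rfloor\Big\}-\pi_0,$$

where $\pi_0$ makes $\mathrm Es_I(\mathbf Z)=0$. Put $s_I=0$ for strips outside $\mathcal X$. Switching one node of $I$ to treatment raises $s_I$ by one with probability

$$\pi_1=\Pr\{\mathrm{Bin}(\ell-1,p)=\lfloor\ell p\rfloor\}\ge c\ell^{-1/2},$$

and otherwise leaves it unchanged.

For $|t|\le1/2$, let $\varphi_t$ be the quantile function of the density $(1+ty)/2$ on $[-1,1]$. This density has mean $t/3$. Implicit differentiation gives

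$$\partial_t\varphi_t=\frac{1-\varphi_t^2}{2(1+t\varphi_t)}\in[0,1].$$

Draw independent variables $V_I$, uniform on $(0,1)$, and let $\delta=\sqrt{(\log D)/m}$. For $x\in I$, define a null hypothesis and $D$ alternatives:

$$\mathcal H_0:\ Y_x(\mathbf z)=\varphi_0(V_I),\qquad\mathcal H_k:\ Y_x(\mathbf z)=\varphi_{\delta s_{I-k}(\mathbf z)}(V_I),\quad D<k\le2D.$$

*The assumptions hold.* Each $Y_x$ is bounded by one and depends only on nodes within distance $CD$. It varies by at most $\delta$ as $\mathbf z$ changes. Since $\delta D^\beta\asymp\sqrt{(\log N)/D}\to0$, C3 holds for large $N$.

*The hypotheses cannot be distinguished.* Under $\mathcal H_0$, the observed values $Y_I$ are independent, uniform on $[-1,1]$, and independent of $\mathbf Z$. The likelihood ratio of $\mathcal H_k$ is $\Lambda_k=\prod_I(1+\delta s_{I-k}Y_I)$. Hence

$$\mathrm E_0[\Lambda_k\Lambda_l]=\mathrm E\prod_I\big(1+\delta^2s_{I-k}s_{I-l}/3\big).$$

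For $k=l$, this is at most $\exp(m\delta^2/3)=D^{1/3}$. For $k<l$, it equals one. To see this, expand the product and take a rightmost strip $I$ in any nonconstant term. The centered factor $s_{I-k}$ appears only once in that term and is independent of the other factors, so the term has mean zero.

The uniform mixture of the alternatives therefore has $\chi^2$-divergence at most $D^{-2/3}$ from $\mathcal H_0$. Their total variation distance tends to zero.

*The curves are separated.* Under $\mathcal H_0$ the AME vanishes identically. Under $\mathcal H_k$, a node $i$ in strip $I$ has

$$\tau_i(d)=\pi_1\,\Delta_{I+k}\int_{I+k}w_{i,d},\qquad\Delta_I=\varphi_{\delta(1-\pi_0)}(V_I)-\varphi_{-\delta\pi_0}(V_I),$$

if $I+k\subset\mathcal X$, and $\tau_i=0$ otherwise. The $\Delta_I$ are independent, lie in $[0,\delta]$, and have mean $\delta/3$.

Take $d=k/\lambda$, and let $i$ be in the middle half of its strip. Consider the trapezoid

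$$\big\{x_i+t(\lambda,y):\ d-\min(1,(2\lambda)^{-1})<t\le d,\ \ y_0\le y\le y_1\big\}.$$

It lies in $x_i+R_d$, because $\gamma(\lambda,y)=1$ on the segment. Its horizontal offsets from $x_i$ lie in $(k-1/2,k]$, and its vertical offsets are at most $\ell/4$ in absolute value. So it also lies in $I+k$. Its area is at least $cD$, and $w_{i,d}\ge c/D$ on it. Therefore $\int_{I+k}w_{i,d}\ge c$.

At least $m/2$ strips $I$ satisfy $I+k\subset\mathcal X$. By Chebyshev's inequality, with probability tending to one uniformly in $k$,

$$\mathrm{AME}(k/\lambda)\ge c\,\pi_1\frac{\ell m}N\,\delta\ge c\sqrt{\frac{\log N}N}=:r_N.$$

Given an estimator $T$, reject $\mathcal H_0$ when $\sup_d|T(d)|\ge r_N/2$. The two error probabilities of this test, under $\mathcal H_0$ and under the mixture, sum to at least $1-o(1)$. Under one of them, the uniform error of $T$ is therefore at least $r_N/2$ with probability at least $1/2-o(1)$. ∎

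### A.6 Proofs of Propositions 4 and 5

*Proof of Proposition 4.* The geometry enters Sections A.2–A.4 in three ways: the rings lie within distance $Cd$ of their nodes, the weights satisfy (2), and Lemma A.3 holds. We check each.

The first follows from $|x-x_i|-M\le d_i(x)\le|x-x_i|$.

For the second, apply Steiner's formula to each edge. This gives $|\{s<d_i\le t\}|\le C(1+t)(t-s)$ for $0\le s<t$. Along each ray from $x_i$, the function $d_i$ is 1-Lipschitz, unbounded, and at most the radius. Integration in polar coordinates then shows that the ring has area at least $|R_d|$. These facts yield (2) as in Lemma A.1.

For the third, it suffices to show that, for $|f|\le C\mathbf 1_{\mathcal X}$,

$$\Big\|\Big(\int k_{i,d}f-A_df(x_i)\Big)_i\Big\|_N\le Cd^{-1/18}.\tag{12}$$

The covering for point nodes then applies to $d\ge C\varepsilon^{-18}$, and Lipschitz continuity in $d$ covers the rest. For disks, the two kernels in (12) differ by $O(1/d)$ in $L^1$.

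For donuts, let $\chi_i(u)=\max_{v\in P_i}u\cdot(v-x_i)$ for unit vectors $u$. This function is $M$-Lipschitz, takes values in $[0,M]$, and satisfies $d_i(x_i+tu)=t-\chi_i(u)+O(1/t)$. Cut the plane into $n$ equal sectors, and let $k_d^j$ be the restriction of $k_d$ to sector $j$. Rounding $\chi_i$ on each sector gives numbers $s_{ij}\in n^{-1}\mathbb Z\cap[0,M]$ with

$$\Big\|k_{i,d}-\sum_jk^j_{d+s_{ij}}(\cdot-x_i)\Big\|_{L^1}\le C(n^{-1}+d^{-1}).$$

There are $O(n^2)$ possible pairs $(j,s)$. For each, the kernel $g=k^j_{d+s}-k_d^j$ satisfies

$$|\hat g(\omega)|\le C\min\{|\omega|,(d|\omega|)^{-1/2}\}\le Cd^{-1/3}.$$

The first term in the minimum comes from the coupling used for (3). The second comes from (T5) applied to circular arcs.

We also have $\|g(\cdot-y)-g\|_{L^1}\le C|y|$. Hence $F(y)=\int g(x-y)f(x)\,dx$ is $C$-Lipschitz, and $\|F\|_{L^2}^2\le CNd^{-2/3}$. By (4), $\|(F(x_i))_i\|_N\le Cd^{-1/6}$. Summing over all pairs bounds the left side of (12) by $C(n^{-1}+d^{-1}+n^2d^{-1/6})$. Take $n=\lceil d^{1/18}\rceil$. ∎

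*Proof of Proposition 5.* All quantities are evaluated at $d_N$. By Lemmas A.1 and A.4, the quantities $\|\tilde\mu_i\|_2$, $|\tau_i|$ and $\|S-N^{-1/2}\sum_i\xi_ia_i\|_2$ are all $O(d_N^{-1/2})$, uniformly in $i$. By (1), (9) and (10), $\|(\hat\epsilon_i-\xi_ia_i)_i\|_N=o_p(1)$. The $\xi_ia_i$ are independent and bounded, so

$$\frac1N\sum_i\hat\epsilon_i^2=\frac1N\sum_i\mathrm E[\xi_i^2]\,a_i^2+o_p(1)=\mathrm{Var}\,S+o_p(1).$$

The result follows from Proposition 1(ii) and Slutsky's lemma. ∎
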